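# The Price of Unknown Covariance in Gaussian Mean Testing under Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distinguishing $\mathcal N(0,I_d)$ from a Gaussian whose mean has norm at least $\alpha\in(0,1]$ takes $\Theta(\sqrt d/\alpha^2)$ samples, even when the alternative has arbitrary covariance. For identity covariance, Canonne, Gouleakis, Wang and Yang showed that this rate survives an unknown truncation of mass $\varepsilon$, provided $\alpha\ge C\varepsilon\sqrt{\log(1/\varepsilon)}$. They proposed extending their results to arbitrary covariance. We show that this extension is impossible. For $\varepsilon$ below an absolute constant and $\alpha$ in the same range, the sample complexity becomes
$$\Theta\Big(\frac{\sqrt d}{\alpha^2}+\frac{d\,\varepsilon^4\log^2(1/\varepsilon)}{\alpha^4}\Big),$$
which is linear in $d$ for fixed $\varepsilon$ and $\alpha$. The lower bound persists when the truncation set is known up to any positive error $\eta$ in standard Gaussian measure. If the covariance is bounded below and $\eta\le1/d$, we determine the tradeoff: with the other parameters fixed, it is $\Theta(\sqrt d+d/\log(1/\eta))$. Finally, for the same range of $\varepsilon$, exact knowledge of the set restores the rate $\Theta(\sqrt d/\alpha^2)$ for all $\alpha\le1$ and all nonsingular covariances. The last two upper bounds concern samples only, not running time.

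## 1 Introduction

Gaussian mean testing asks whether noisy observations of a $d$-dimensional vector contain any signal. It can be solved with about $\sqrt d$ samples, far fewer than the $d$ needed to estimate the signal.

This saving is known to be robust in two ways. First, the noise under the alternative may have an arbitrary unknown covariance [CCKLW21, DKP22]. Second, for identity covariance, the samples may be *truncated*, meaning that only those in some set $S$ are recorded. Canonne, Gouleakis, Wang and Yang [CGWY25] proved that $O(\sqrt d/\alpha^2)$ samples suffice if $S$ is known and has constant mass, or if $S$ is unknown but removes little mass compared with the signal strength $\alpha$.

The first direction proposed in [CGWY25] is to allow an arbitrary covariance in the soundness case. Since each relaxation is free on its own, one might expect the combination to be free too. We show that it can destroy the entire saving, and that recovering the saving requires extremely precise knowledge of $S$.

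**Problem formulation.** Write $\gamma=\mathcal N(0,I_d)$, with $d\ge2$. An instance consists of a nonsingular Gaussian $Q=\mathcal N(\mu,\Sigma)$ and Borel sets $S,\hat S\subseteq\mathbb R^d$ such that
$$Q(S)\ge1-\varepsilon,\qquad \Sigma\succeq\lambda I,\qquad \gamma(S\triangle\hat S)\le\eta .$$
The tester knows $\hat S$ and the parameters $\varepsilon$, $\alpha\in(0,1]$, $\lambda\in[0,1/2]$ and $\eta\in[0,1]$. It receives i.i.d. samples from $Q|_S$, the law $Q$ conditioned on $S$. With probability at least $2/3$, it must

- **(Completeness)** accept if $Q=\gamma$;
- **(Soundness)** reject if $\|\mu\|\ge\alpha$.

Thus $\eta=1$ is unknown truncation, $\eta=0$ is known truncation, and $\lambda=0$ allows every nonsingular covariance. The sample complexity is the least number of samples that suffices for all instances.

Throughout, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, and
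$$\sigma:=\frac{\alpha}{\varepsilon\sqrt{\log(1/\varepsilon)}} .$$
The regime in which [CGWY25] obtain $\sqrt d$ for unknown truncation is $\sigma\ge C_0$, where $C_0$ is a large absolute constant.

### 1.1 Our contributions

All constants hidden in the following bounds are absolute.

- **Unknown truncation (Theorem 1).** For $\sigma\ge C_0$, the sample complexity is $\Theta(\sqrt d/\alpha^2+d/\sigma^4)$. The new term is forced by halfspace truncations and covariances with a single eigenvalue different from $1$.

- **Known truncation (Theorem 2).** For every $\alpha\in(0,1]$, the sample complexity is $\Theta(\sqrt d/\alpha^2)$, with no assumption on the condition number.

- **Approximately known truncation (Theorem 3).** Let $\sigma\ge C_0$. If $\lambda=0$, every $\eta>0$ is as hard as unknown truncation. If $\lambda>0$ and $0<\eta\le1/d$, the sample complexity is
$$\Theta\Big(\frac{\sqrt d}{\alpha^2}+\frac d{\sigma^4+K}\Big),\qquad K:=\min\Big\{\frac{\log(1/\eta)}{\log(1/\lambda)},\ \frac{\log^2(1/\eta)}{\log^2(e/\alpha)}\Big\}.\tag{1}$$

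| Truncation set | $\Sigma=I$ [CGWY25] | $\Sigma\succeq I/2$ | Arbitrary $\Sigma$ |
|---|---|---|---|
| Unknown | $\Theta(\sqrt d)$ | $\Theta(d)$ | $\Theta(d)$ |
| Known up to $0<\eta\le1/d$ | $\Theta(\sqrt d)$ | $\Theta\big(\sqrt d+\frac{d}{\log(1/\eta)}\big)$ | $\Theta(d)$ |
| Known | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |

*Table 1: Sample complexity for fixed $\varepsilon\le\varepsilon_0$ and $\alpha$ with $\sigma\ge C_0$.*

In particular, in the middle column the $\sqrt d$ rate requires knowing $S$ to precision $e^{-\Omega(\sqrt d)}$.

The tester of Theorem 1 runs in polynomial time. The other testers use a weight function determined by $\hat S$, and we do not bound the cost of computing it.

### 1.2 Related works

**Mean testing under truncation.** Besides the upper bounds above, [CGWY25] prove an $\Omega(d/\varepsilon)$ lower bound when $\sigma$ is a suitable constant. Their instance cancels the mean with a halfspace, and it is the starting point of ours. Wang, Oliveira and Gouleakis [WOG26] treat distributions with bounded directional moments. They obtain a $\sqrt d$ rate above a bias floor proportional to the moment bound, which an arbitrary covariance does not provide. To our knowledge, no lower bound beyond $\Omega(\sqrt d/\alpha^2)$ was known for our problem when $\sigma\ge C_0$. Mean testing under contamination, with identity covariance, is studied in [CHLLN23].

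**Learning from truncated samples.** For known $S$, both parameters can be learned with a number of samples roughly quadratic in $d$ [DGTZ18]. Unknown but structured sets are treated in [KTZ19, LSSW26].

**Sources of the techniques.** Hidden-direction distributions come from [DKS17]. The detection scale $d/s^2$ for a covariance spike of size $s$ and the Frobenius-norm covariance test are classical without truncation [OMH13, CM13]. So is the truncated second moment method [IS03]. Wishart laws with nearby degrees of freedom were compared in [Eld15].

Our Lemma 11 is a dimension-free relative of the $\chi^2$ central limit theorems in [BCG19, DM17]. Like [KS10], it gains accuracy from the choice of weights. Probing low-degree Hermite coefficients through the noise operator is familiar from property testing [DMN19].

## 2 Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for $L^p$ norms of functions. The letters $c,C$ denote positive absolute constants that may change between occurrences. The standard normal density and distribution function are $\phi$ and $\Phi$. We set
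$$\ell=\log(e/\alpha),\qquad L=\log(1/\eta),\qquad \psi(t)=t-1-\log t.$$
For $w:\mathbb R^d\to[0,1]$, let $Q_w$ be the probability measure proportional to $w\,dQ$.

**Gaussian analysis.** The noise operator $T_rf(x)=\mathbb E_{z\sim\gamma}f(rx+\sqrt{1-r^2}\,z)$ multiplies the degree-$j$ Hermite component of $f$ by $r^j$. A nonzero polynomial $p$ of degree at most $7$ in Gaussian variables satisfies, in every dimension,
$$\|p\|_4\le C\|p\|_2,\qquad \|p\|_2\le C\|p\|_1,\qquad \Pr\big[|p|\le t\|p\|_2\big]\le Ct^{1/7}.\tag{2}$$
If its degree is at most $2$, then also $\Pr[|p|>t\|p\|_2]\le Ce^{-ct}$. The last inequality in (2) is from [CW01]. The others follow from hypercontractivity [Jan97].

We also use the classical $\Omega(\sqrt d/\alpha^2)$ lower bound for $\Sigma=I$ and $S=\hat S=\mathbb R^d$ [IS03, DKS17]. It applies to every version of our problem.

**Lemma 1 (Reweighting).** *If $dP/dQ\le1+a$ with $a\le1$, then every $g\in L^2(Q)$ satisfies*
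$$|\mathbb E_Pg-\mathbb E_Qg|\le\sqrt{a\operatorname{Var}_Qg},\qquad \operatorname{Var}_Pg\le2\operatorname{Var}_Qg .$$
*Moreover, in any instance the mean of $Q|_S$ is within $C\|\Sigma\|^{1/2}\varepsilon\sqrt{\log(1/\varepsilon)}$ of $\mu$.*

*Proof.* We have $\chi^2(P\|Q)\le a$, so the first bound is Cauchy–Schwarz. The second follows from $\operatorname{Var}_Pg\le\mathbb E_P(g-\mathbb E_Qg)^2$. For the last, a standard normal variable $G$ satisfies $|\mathbb E[G\mathbf 1_{S^c}]|\le t\varepsilon+2\phi(t)$. Take $t=\sqrt{2\log(1/\varepsilon)}$ and apply this to each standardized projection of $Q$. ∎

The next lemma records the guarantee of the inner-product statistic used in [DKP22, CGWY25].

**Lemma 2 (Norm test).** *Let $\xi$ be a random vector with mean $m$ and covariance $V$, and let $t>0$. Let $Z$ be the inner product of two independent empirical means of $n$ copies of $\xi$, and reject if $Z>t^2/2$. Suppose that*
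$$n\ge C\|V\|_F/\max(t,\|m\|)^2 .$$
*Then, with probability $0.99$, the test accepts if $\|m\|\le t/2$ and rejects if $\|m\|\ge t$.*

*Proof.* We have $\mathbb EZ=\|m\|^2$ and $\operatorname{Var}Z=\|V\|_F^2/n^2+2m^\top Vm/n$. By Chebyshev's inequality, $|Z-\|m\|^2|<\max(t,\|m\|)^2/4$ with probability $0.99$. ∎

## 3 Testing under Unknown Truncation

**Theorem 1.** *Let $\varepsilon\le\varepsilon_0$, $\sigma\ge C_0$, $\eta=1$ and $\lambda\in[0,1/2]$. The sample complexity is*
$$\Theta\big(\sqrt d/\alpha^2+d/\sigma^4\big).$$
*The lower bound holds even if $S$ is a halfspace or $\mathbb R^d$, and $I\preceq\Sigma\preceq\sigma^2I$.*

Truncation can move the mean by about $\varepsilon\sqrt{\log(1/\varepsilon)}$ standard deviations. Raising the variance along the signal to $\sigma^2$ therefore allows truncation to cancel the signal. The tester is then left to detect the variance.

### 3.1 Lower Bound

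**Lemma 3 (Cancelling the mean).** *Let $s\ge\sigma^2\ge49$. There is $t_s\ge1$ such that the halfline $(t_s,\infty)$ has mass at most $\varepsilon$ under $\mathcal N(\alpha,s)$ and at most $\min(\varepsilon,e^{-s\ell})$ under $\mathcal N(0,1)$, and*
$$A_s:=\mathcal N(\alpha,s)|_{(-\infty,t_s]}$$
*has mean zero.*

*Proof.* The function $b(z)=\phi(z)/\Phi(z)$ decreases continuously to $0$ on $[0,\infty)$. Let $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$. Mills' inequality gives, for small $\varepsilon_0$,
$$b(z_\varepsilon)\ge\varepsilon z_\varepsilon\ge\varepsilon\sqrt{\log(1/\varepsilon)}\ge\alpha/\sqrt s .$$
Choose $z\ge z_\varepsilon$ with $b(z)=\alpha/\sqrt s$, and put $t_s=\alpha+\sqrt s\,z$. Then $A_s$ has mean $\alpha-\sqrt s\,b(z)=0$, and both masses are at most $1-\Phi(z)\le\varepsilon$.

Finally, $\phi(z)\le b(z)\le\alpha/7$ implies $z^2\ge2\ell$. Hence $t_s\ge1$ and $1-\Phi(t_s)\le e^{-sz^2/2}\le e^{-s\ell}$. ∎

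For a law $A$ on $\mathbb R$ and a unit vector $v$, let $P_{A,v}$ have marginal $A$ along $v$ and an independent standard Gaussian component on $v^\perp$. The lower bound of [DKS17] used in [CGWY25] requires $\chi^2(A\|\mathcal N(0,1))<\infty$, which fails for $A_s$. We use the following replacement, proved in Appendix A.

**Lemma 4 (Hidden spike).** *Let $A$ have mean zero and density at most twice that of $\mathcal N(a,s)$, where $|a|\le1\le s$. If $1\le n\le cd/s^2$ and $v$ is uniform on the unit sphere, then*
$$d_{\rm TV}\big(\mathbb E_vP_{A,v}^{\otimes n},\gamma^{\otimes n}\big)\le0.01 .$$

*Proof of the lower bound in Theorem 1.* Fix $s\ge\sigma^2$ and $\hat S=\mathbb R^d$. The null instance is $\gamma$ with $S=\mathbb R^d$. The alternatives are
$$Q=\mathcal N\big(\alpha v,\ I+(s-1)vv^\top\big),\qquad S=H_v:=\{x:\langle v,x\rangle\le t_s\}.\tag{3}$$
Here $Q|_S=P_{A_s,v}$. A valid tester needs total variation distance at least $1/3$ between the null and any mixture of alternatives. By Lemma 4, it needs $\Omega(d/s^2)$ samples. Take $s=\sigma^2$ and combine this with the classical bound. ∎

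### 3.2 Upper Bound

For $1/2\le\tau\le\sqrt d$, call an instance *$\tau$-tame* if $\|\Sigma+\mu\mu^\top-I\|_F\le\tau$. Null instances are tame, and every tame instance satisfies
$$\|\Sigma\|\le3\tau,\qquad\|\mu\|^2\le3\tau,\qquad\|\Sigma-I\|_F\le4\tau,\qquad\|\Sigma\|_F\le2\sqrt d.\tag{4}$$
The next lemma is also proved in Appendix A.

**Lemma 5 (Tameness test).** *There is a test using $O(d/\tau^2)$ samples, and no information about $S$, that accepts null instances and rejects instances that are not $\tau$-tame, each with probability $0.99$.*

*Proof of the upper bound in Theorem 1.* Let $\tau=\min(c\sigma^2,\sqrt d)$, which is at least $1/2$ when $C_0$ is large. Run the tameness test, and run the norm test on the samples with $t=\alpha/2$. Reject if either test rejects.

On a tame instance, Lemma 1 bounds the truncation bias by $C\sqrt\tau\,\alpha/\sigma\le\alpha/4$, for small $c$. It also bounds the Frobenius norm of the truncated covariance by $4\sqrt d$. The norm test is therefore correct with $O(\sqrt d/\alpha^2)$ samples. The tameness test uses $O(1+d/\sigma^4)$ more. ∎

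## 4 Testing under Known Truncation

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$, $\alpha\in(0,1]$, $\eta=0$ and $\lambda\in[0,1/2]$. The sample complexity is $\Theta(\sqrt d/\alpha^2)$.*

The known-truncation tester of [CGWY25] compares the observed mean with its value under the null. With unknown covariance this no longer suffices, because the truncation bias depends on $\Sigma$, and we have too few samples to learn $\Sigma$.

We instead thin the samples so that the bias vanishes under the null. We then test whether it also vanishes under the actual distribution. The two steps rely on the following lemmas, proved in Appendix B.

**Lemma 6 (Calibration).** *For each $\kappa\in(0,1)$, the following holds if $\varepsilon_0$ is small enough in terms of $\kappa$. If $\gamma(\hat S)\ge1-2\varepsilon_0$, there is an even function $w:\mathbb R^d\to[0,1]$, vanishing outside $\hat S$, such that*
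$$\mathbb E_\gamma[wp]=(1-\kappa)\,\mathbb E_\gamma[p]$$
*for every polynomial $p$ of degree at most $7$.*

**Lemma 7 (Bias test).** *There are an absolute constant $\kappa_0>0$ and a test with the following guarantee. Let $Q=\mathcal N(\mu,\Sigma)$ be unknown and nonsingular, and let $w:\mathbb R^d\to[0,1]$ be known, with $\mathbb E_Qw\ge1-\kappa_0$. Given $\delta\in(0,1)$ and $O(\delta^{-4})$ samples from $Q_w$, with probability $0.9$ the test*

- *accepts if $Q_w$ and $Q$ have the same moments up to degree $7$;*
- *rejects if the mean $m_w$ of $Q_w$ satisfies $\|\Sigma^{-1/2}(m_w-\mu)\|\ge\delta$.*

The bias test evaluates $w$ only at affine combinations of samples. It is therefore affine invariant, which is why it needs no estimate of $\Sigma$.

Fix $\kappa=\min(\kappa_0/3,1/144)$, and take $\varepsilon_0\le\kappa/2$ small enough for Lemma 6.

> **Algorithm 1** (parameter $1/2\le\tau\le\sqrt d$; every test uses fresh samples).
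>
> 1. If $\gamma(\hat S)<1-2\varepsilon_0$, reject. Otherwise take $w$ from Lemma 6.
> 2. Run the tameness test with parameter $\tau$.
> 3. Estimate $\mathbb E_{Q|_S}w$ to within $\kappa/2$, with confidence $0.99$. Reject if the estimate is below $1-2\kappa$.
> 4. Draw a large constant times the number of samples needed in Steps 5 and 6. Keep each sample $x$ with probability $w(x)$, and reject if too few remain.
> 5. Run the norm test on $O(\sqrt d/\alpha^2)$ kept samples with $t=\alpha/400$.
> 6. If $\tau>1/2$, run the bias test on kept samples with $\delta=\alpha/(4\sqrt\tau)$.
> 7. Accept if no step rejected.

We allow $\hat S\ne S$ in the analysis, for use in Section 5.

**Proposition 8.** *Algorithm 1 uses $O(\sqrt d/\alpha^2+d/\tau^2)$ samples, plus $O(\tau^2/\alpha^4)$ if $\tau>1/2$. For a small absolute constant $c_1$, it is correct with probability $2/3$ on every instance that is either not $\tau$-tame or satisfies*
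$$Q(S\triangle\hat S)\le\zeta:=c_1\alpha^4/\tau^2 .$$

*Proof.* The sample count is immediate. Take $c_1\le\varepsilon_0/4$, so that $\zeta\le\varepsilon_0$. A null instance then passes Step 1. Since $|\mathbb E_{Q|_S}w-\mathbb E_Qw|\le\varepsilon\le\kappa/2$, it passes Steps 2 and 3 with probability $0.98$.

An instance that is not tame, or has $\mathbb E_Qw<1-3\kappa$, is rejected by those steps with probability $0.99$. We may therefore assume tameness and $\mathbb E_Qw\ge1-3\kappa$. Then $dQ_w/dQ\le1+6\kappa$, and Step 4 succeeds with probability $0.99$.

The kept samples have law $P'=Q_w|_S$. Since $w$ vanishes outside $\hat S$, we have $Q_w(S^c)\le2\zeta$. For small $c_1$, Lemma 1 and (4) give three facts:

- The mean of $P'$ is within $\sqrt{24\zeta\tau}\le\alpha/800$ of $m_w$.
- The covariance of $P'$ has Frobenius norm at most $8\sqrt d$.
- The $O(\tau^2/\alpha^4)$ samples in Step 6 are jointly within total variation $0.01$ of samples from $Q_w$.

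Thus, with probability $0.99$, Step 5 accepts if $m_w=0$ and rejects if $\|m_w\|\ge\alpha/200$.

**Completeness.** If $Q=\gamma$, then $Q_w$ matches $\gamma$ up to degree $7$. In particular $m_w=0$, and Steps 5 and 6 both accept.

**Soundness for $\tau>1/2$.** If $\|\Sigma^{-1/2}(m_w-\mu)\|\ge\delta$, Step 6 rejects. Otherwise $\|m_w-\mu\|\le\sqrt{3\tau}\,\delta\le\alpha/2$, and Step 5 rejects.

**Soundness for $\tau=1/2$.** Here $\|\Sigma\|\le3/2$, so Lemma 1 gives $\|m_w-\mu\|\le3\sqrt\kappa\le1/4$. If $\|\mu\|\ge1/2$, Step 5 therefore rejects.

If $\|\mu\|<1/2$, tameness gives $\Sigma\succeq I/4$. Let $\theta=\Sigma^{-1}\mu$, so that $\|\theta\|\ge2\alpha/3$, and let $y=\langle\theta,x\rangle/\|\theta\|$. Under $Q_w$, the variable $y$ has density at most $2$, so $\Pr[|y|\ge1/8]\ge1/2$. The density of $Q_w$ is an even function times $e^{\|\theta\|y}$. Pairing $x$ with $-x$ gives
$$\|m_w\|\ge\mathbb E\,y=\mathbb E\big[y\tanh(\|\theta\|y)\big]\ge\tfrac1{16}\tanh(\alpha/12)\ge\alpha/200 .$$
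Again Step 5 rejects.

In each case the failure probabilities sum to less than $1/3$. ∎

*Proof of Theorem 2.* Since $Q$ is nonsingular, $\eta=0$ implies $Q(S\triangle\hat S)=0$. Apply Proposition 8 with $\tau^2=\max(1/4,\alpha^2\sqrt d)$. Every term in the sample count is $O(\sqrt d/\alpha^2)$. The lower bound is classical. ∎

## 5 Testing under Approximately Known Truncation

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0$ and $\sigma\ge C_0$.*

1. *If $0<\lambda\le1/2$ and $0<\eta\le1/d$, the sample complexity is $\Theta\big(\sqrt d/\alpha^2+d/(\sigma^4+K)\big)$, with $K$ as in (1). The upper bound holds for all $\eta\in(0,1]$.*
2. *If $\lambda=0$, the sample complexity is $\Theta(\sqrt d/\alpha^2+d/\sigma^4)$ for every $\eta\in(0,1]$.*

### 5.1 Lower Bound

We shrink the variance on a random $k$-dimensional subspace $U$. This confines the alternative to a region of $\gamma$-measure $\lambda^{\Omega(k)}$, inside which $S$ may differ freely from $\hat S$.

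Shrinking alone would show up in the norms of the samples, so we slightly enlarge the variance on $U^\perp$. The next lemma, proved in Appendix C, shows that the result is hard to detect. Here $\Pi$ denotes orthogonal projection.

**Lemma 9 (Hidden subspace).** *Let $n,k\ge1$ with $nk\le cd$, and let $U$ be a uniformly random $k$-dimensional subspace. Put*
$$\Sigma_U=\lambda\Pi_U+\omega\Pi_{U^\perp},\qquad\omega=\lambda+(1-\lambda)\frac d{d-k}\in[1,2].$$
*Then $d_{\rm TV}\big(\mathbb E_U\mathcal N(0,\Sigma_U)^{\otimes n},\gamma^{\otimes n}\big)\le0.01$.*

*Proof of the lower bounds in Theorem 3.* Throughout, $\hat S=\mathbb R^d$ and the null instance is untruncated. For part 1 we give one construction for each term of the minimum in (1).

**A distant halfspace.** Use (3) with $s=\max(\sigma^2,L/\ell)$. By Lemma 3, $\gamma(H_v^c)\le e^{-s\ell}\le\eta$, so these instances are admissible. They require $\Omega\big(d/(\sigma^4+L^2/\ell^2)\big)$ samples.

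**A halfspace inside a thin tube.** Let $s=\sigma^2$ and $k=\lceil CL/\log(1/\lambda)\rceil$. Suppose $1\le n\le cd/(s^2+k)$, which forces $d$ to be large and $k\le d/2$. Choose $U$ uniformly, and then a uniform unit vector $v\in U^\perp$. Define
$$Q=\mathcal N\big(\alpha v,\ \Sigma_U+(s-\omega)vv^\top\big),\qquad B_U=\{x:\|\Pi_Ux\|^2\le\sqrt\lambda\,k\},\qquad S=H_v\cup B_U^c .$$

Chernoff's bound for chi-squared variables gives
$$\gamma(B_U)\le e^{-k\psi(\lambda^{1/2})/2},\qquad Q(B_U^c)\le e^{-k\psi(\lambda^{-1/2})/2}.$$
The functions $u\mapsto\psi(e^{\pm u})$ are convex, vanish at $0$, and are positive elsewhere. Hence $\psi(\lambda^{\pm1/2})\ge c\log(1/\lambda)$ for $\lambda\le1/2$. Both probabilities are therefore at most $\eta^2$ when the constant in $k$ is large.

The instance is admissible, because $\Sigma\succeq\lambda I$, $Q(S)\ge Q(H_v)\ge1-\varepsilon$, and $\gamma(S\triangle\hat S)\le\gamma(B_U)\le\eta$. We compare its $n$-sample law with the null in three steps.

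1. Replacing $Q|_S$ by $Q|_{H_v}$ costs at most $2n\eta^2\le2/d\le0.01$ in total variation.
2. Fix $U$. Under $Q|_{H_v}$, the component in $U$ is $\mathcal N(0,\lambda I)$ and is independent of the rest. The component in $U^\perp$, divided by $\sqrt\omega$, satisfies the hypotheses of Lemma 4 in dimension $d-k$, with variance parameter $s/\omega$. The mixture over $v$ is thus within $0.01$ of $\mathcal N(0,\Sigma_U)^{\otimes n}$.
3. By Lemma 9, the mixture of these laws over $U$ is within $0.01$ of $\gamma^{\otimes n}$.

The total distance is below $1/3$, so $\Omega\big(d/(\sigma^4+L/\log(1/\lambda))\big)$ samples are needed. The two constructions and the classical bound together give the lower bound in part 1.

For part 2, use the instances of part 1 with parameters $\eta'=\lambda'=\min(\eta,1/d)$. They are admissible for $(\eta,0)$, and their value of $K$ is at most $1$. ∎

**Remark (Queries must depend on the samples).** Let $\lambda=0$ and $\sigma\ge C_0$. Suppose the tester accesses $S$ only through an exact membership oracle, and makes all its queries before seeing the samples. For any finite query budget, it still needs $\Omega(d/\sigma^4)$ samples.

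To see this, use the tube construction with $k=1$ and variance $\lambda'\to0$ on $U$, so that $Q(B_U^c)\to0$. A fixed point $x$ lies outside $S$ only if $\|x\|\ge1$ and $\|\Pi_Ux\|\le(\lambda')^{1/4}$. The probability of this tends to $0$ uniformly in $x$. Hence, with probability tending to $1$, every answer is the same as under the null.

### 5.2 Upper Bound

A tame Gaussian cannot concentrate on a set of very small $\gamma$-measure. The following quantitative form is proved in Appendix C.

**Lemma 10 (Change of measure).** *Suppose the instance is $\tau$-tame, $\lambda,\eta>0$, and $L\ge C\tau^2\log(1/\lambda)$. Then $Q(S\triangle\hat S)\le Ce^{-cL/\tau}$.*

*Proof of the upper bounds in Theorem 3.* Part 2 follows from Theorem 1. For part 1, fix a small absolute constant $c_2$. If $c_2K<1/4$, Theorem 1 again suffices.

Otherwise, run Algorithm 1 with
$$\tau^2=\max\big(1/4,\ \min(\alpha^2\sqrt d,\ c_2K)\big).$$
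It uses $O(\sqrt d/\alpha^2+d/K)$ samples. Since $\tau^2\le c_2K$, we have
$$L\ge\tau^2\log(1/\lambda)/c_2,\qquad L/\tau\ge\max(\ell,\tau)/\sqrt{c_2}.$$
For small $c_2$, Lemma 10 shows that every tame instance satisfies
$$Q(S\triangle\hat S)\le c_1e^{-4(\ell+\tau)}\le c_1\alpha^4/\tau^2 .$$
Proposition 8 therefore applies. Using the cheaper of this tester and that of Theorem 1 proves the bound. ∎

## 6 Conclusion and Future Work

For small truncated mass, the two $\sqrt d$ upper bounds of [CGWY25] behave differently when the alternative has unknown covariance.

- **Unknown truncation.** The bound fails. For $\sigma\ge C_0$, the exact additional cost is $d/\sigma^4$ samples.
- **Known truncation.** The bound survives, but it depends on exact knowledge. For $\sigma\ge C_0$ and arbitrary covariance, any positive error in $S$ is as costly as knowing nothing.

Three questions remain open. Does Theorem 2 hold for every constant survival probability, rather than only for $\varepsilon\le\varepsilon_0$? Can its rate be attained in polynomial time with a membership oracle? Does (1) remain tight for $\eta>1/d$? In that range, with the other parameters fixed, our bounds leave a gap of at most a factor $O(\log d)$.

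## A Omitted Proofs from Section 3

### Proof of Lemma 4

Let $f=dA/d\mathcal N(0,1)$ and $D=4\cdot10^4$. Define the truncated likelihood ratio
$$\Lambda_v=\prod_{i=1}^nf(\langle v,x_i\rangle)\cdot\mathbf 1\Big\{\sum_i\langle v,x_i\rangle^2\le Dns\Big\}.$$
The second moment of $A$ is at most $2(a^2+s)\le4s$. By Markov's inequality, $\mathbb E_{\gamma^{\otimes n}}\Lambda_v\ge1-10^{-4}$.

Fix $v,v'$ with $\rho=\langle v,v'\rangle\in(-1,1)$. The density of a $\rho$-correlated standard normal pair, relative to an independent pair, is
$$R_\rho(y,y')=(1-\rho^2)^{-1/2}\exp\Big(\frac{2\rho yy'-\rho^2(y^2+y'^2)}{2(1-\rho^2)}\Big).$$
With all $Y_i,Y_i'$ independent and distributed as $A$, it follows that
$$\mathbb E[\Lambda_v\Lambda_{v'}]=\mathbb E\Big[\prod_iR_\rho(Y_i,Y_i')\cdot\mathbf 1\Big\{\sum_iY_i^2\le Dns,\ \sum_iY_i'^2\le Dns\Big\}\Big].\tag{5}$$

**Small overlap: $|\rho|\le1/(16s)$.** We have $R_\rho(y,y')\le(1-\rho^2)^{-1/2}e^{tyy'}$, where $t=\rho/(1-\rho^2)$ satisfies $|t|\le2|\rho|\le1/(8s)$. The product $YY'$ has mean zero, and the density assumption gives
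$$\mathbb Ee^{|YY'|/(4s)}\le\big(\mathbb Ee^{Y^2/(8s)}\big)^2\le C.$$
Using $e^x\le1+x+x^2e^{|x|}$, we get $\mathbb Ee^{tYY'}\le1+Cs^2\rho^2$. Dropping the indicator bounds (5) by $(1-\rho^2)^{-n/2}e^{Cns^2\rho^2}$.

**Large overlap: $|\rho|>1/(16s)$.** From $2\rho yy'\le|\rho|(y^2+y'^2)$ we obtain
$$R_\rho(y,y')\le(1-\rho^2)^{-1/2}e^{|\rho|(y^2+y'^2)/2}.$$
The indicator then bounds (5) by
$$(1-\rho^2)^{-n/2}e^{Dns|\rho|}\le(1-\rho^2)^{-n/2}e^{16Dns^2\rho^2}.$$

Since $e^{\rho^2}\le(1-\rho^2)^{-1}$, in both cases (5) is at most $(1-\rho^2)^{-m}$, where $m=\lceil Cns^2\rceil$. For independent uniform $v,v'$, the variable $1-\rho^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$. Thus, for small enough $c$,
$$\mathbb E(1-\rho^2)^{-m}=\prod_{j=1}^m\frac{d-2j}{d-1-2j}\le\exp\Big(\frac m{d-1-2m}\Big)\le1+10^{-4}.$$

So $\Lambda=\mathbb E_v\Lambda_v$ satisfies $\mathbb E(\Lambda-1)^2\le3\cdot10^{-4}$. It differs from the true likelihood ratio of the mixture by at most $10^{-4}$ in $L^1$. The total variation distance is therefore at most $\frac12\big(10^{-4}+\sqrt{3\cdot10^{-4}}\big)<0.01$. ∎

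### Proof of Lemma 5

Let $M=\Sigma+\mu\mu^\top$ and $\rho=\|M-I\|_F$. Apply the norm test with $t=\tau/2$ to $\xi=xx^\top-I$, viewed as a vector in the space of symmetric matrices. Let $m$ and $V$ be the mean and covariance of $\xi$ under $Q|_S$.

For symmetric $B$,
$$\operatorname{Var}_Q(x^\top Bx)=2\operatorname{tr}(B\Sigma B\Sigma)+4\mu^\top B\Sigma B\mu\le2\operatorname{tr}(BMBM).$$
Lemma 1 with $a=2\varepsilon$ gives $V\preceq4M\otimes M$, and hence
$$\|V\|_F\le4\|M\|_F^2\le8(d+\rho^2).$$
It also gives $\|m-(M-I)\|_F\le2\sqrt\varepsilon\,(1+\rho)$.

Take $\varepsilon_0\le1/256$. Under the null, $\rho=0$ and $\|m\|_F\le1/8\le t/2$. If $\rho>\tau\ge1/2$, then $\|m\|_F\ge\rho/2\ge t$. In both cases
$$\|V\|_F/\max(t,\|m\|_F)^2\le32(d/\tau^2+1)\le64d/\tau^2,$$
and Lemma 2 applies. ∎

## B Omitted Proofs from Section 4

### Proof of Lemma 6

Let $E=\hat S\cap(-\hat S)$, so that $\gamma(E^c)\le4\varepsilon_0$. On polynomials of degree at most $7$, consider the functionals $p\mapsto\mathbb E_\gamma[wp]$ with $0\le w\le\mathbf 1_E$. They form a convex set, which is compact by weak compactness in $L^2(\gamma)$.

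Suppose this set does not contain $(1-\kappa)\mathbb E_\gamma$. By separation, some $p$ satisfies
$$(1-\kappa)\mathbb Ep>\sup_w\mathbb E[wp]=\mathbb E[p_+\mathbf 1_E].$$
Then $\mathbb Ep>0$, so $\mathbb Ep_+\ge\|p\|_1/2\ge c\|p\|_2$ by (2). For small $\varepsilon_0$,
$$\mathbb E[p_+\mathbf 1_{E^c}]\le2\sqrt{\varepsilon_0}\,\|p\|_2\le\kappa\,\mathbb Ep_+ .$$
This gives $\mathbb E[p_+\mathbf 1_E]\ge(1-\kappa)\mathbb Ep$, a contradiction.

A suitable $w$ therefore exists. Replacing it by $(w(x)+w(-x))/2$ makes it even and preserves the other properties. ∎

### A dimension-free central limit theorem

For even $k\ge4$, let $a_i=\big(1+(-1)^i\sqrt{k-1}\big)/k$ for $i=1,\dots,k$. Direct calculation gives
$$\sum_ia_i=\sum_ia_i^2=1,\qquad a_i^2\le\frac2k,\qquad\Big|\sum_ia_i^j\Big|\le\frac3k\quad(j\ge3).\tag{6}$$
For the last bound, the sum equals $(3k-2)/k^2$ when $j=3$, and its absolute value is at most $\max_ia_i^2$ when $j\ge4$.

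**Lemma 11.** *Let $G$ be a nonsingular Gaussian with the same mean and covariance as $P$, and suppose $\chi^2(P\|G)\le1/256$. If $X_1,\dots,X_k$ are i.i.d. from $P$, the law of $\sum_ia_iX_i$ is within total variation $1/k$ of $G$.*

*Proof.* Since $\sum_ia_i=1$, we may change coordinates affinely so that $G=\gamma$. Write $dP/d\gamma=1+u$. Then $\|u\|_2\le1/16$, and $u$ is orthogonal to all polynomials of degree at most $2$.

Let $Z_i$ be i.i.d. from $\gamma$, and let $Z=\sum_ia_iZ_i\sim\gamma$. The density of $\sum_ia_iX_i$ relative to $\gamma$, evaluated at $Z$, is
$$\mathbb E\Big[\prod_i(1+u(Z_i))\ \Big|\ Z\Big]=\sum_{J\subseteq[k]}\mathbb E[u_J\mid Z],\qquad u_J=\prod_{i\in J}u(Z_i).$$
The empty set contributes $1$. The singletons contribute $\sum_iT_{a_i}u$, whose norm is at most $3\|u\|_2/k$ by (6).

Now let $|J|=j\ge2$. Put
$$a=\Big(\sum_{i\in J}a_i^2\Big)^{1/2},\qquad Z_J=a^{-1}\sum_{i\in J}a_iZ_i,\qquad h(Z_J)=\mathbb E[u_J\mid Z_J].$$
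Since $Z-aZ_J$ is independent of $(Z_i)_{i\in J}$, we have $\mathbb E[u_J\mid Z]=T_ah(Z)$. Also $\|h\|_2\le16^{-j}$.

A monomial in $(Z_i)_{i\in J}$ of total degree below $3j$ has degree at most $2$ in some $Z_i$, so it is orthogonal to $u_J$. Thus $h$ has no Hermite component of degree below $3j$, and
$$\|T_ah\|_2\le a^{3j}16^{-j}\le(2j/k)^{3j/2}16^{-j}.$$
Using $\binom kj\le(ek/j)^j$, these terms have total norm at most
$$\sum_{j=2}^k\Big(\frac{2^{3/2}e}{16}\Big)^j\Big(\frac jk\Big)^{j/2}\le\sum_{j\ge2}2^{-j}\frac jk=\frac3{2k}.$$
The density is therefore within $2/k$ of $1$ in $L^2(\gamma)$, which proves the claim. ∎

### Proof of Lemma 7

**The test.** Set $r=(c\delta)^{1/6}$ for a small constant $c$, and set $t=r^8$. Let $k$ be the least even integer with $k\ge100/t$, and let $N=\lceil100/t^2\rceil$. Define
$$\beta_\pm=\tfrac12\Big(1-r\pm\sqrt{(1-r)(1+3r)}\Big),$$
so that $r+\beta_++\beta_-=r^2+\beta_+^2+\beta_-^2=1$.

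From samples $X_i\sim Q_w$, form independent copies $Y,Y',B_1,B_1',\dots,B_N,B_N'$ of $\sum_{i\le k}a_iX_i$. Put
$$\hat h(y)=\frac1N\sum_{j=1}^Nw(ry+\beta_+B_j+\beta_-B_j').$$
Reject if and only if $|\hat h(Y)-\hat h(Y')|>22t$.

The test uses $(2N+2)k=O(r^{-24})=O(\delta^{-4})$ samples. Every query point is an affine combination of samples, so in the analysis we may assume $Q=\gamma$.

**The Gaussian that the test simulates.** Let $f=w/\mathbb E_\gamma w$ and $u=f-1$. Then $f\le1+2\kappa_0$ and $|u|\le1$, so
$$\|u\|_4^4\le\|u\|_2^2\le2\kappa_0 .$$
Let $G=\mathcal N(m,V)$ have the mean and covariance of $Q_w$. Let $q$ be the projection of $u$ onto Hermite degrees $1$ and $2$ under $\gamma$. Then
$$D^2:=\|q\|_2^2=\|m\|^2+\tfrac12\|V+mm^\top-I\|_F^2\le2\kappa_0 .$$
In particular, $\|m\|\le D$ and $\|V-I\|_F\le2D$.

For symmetric $E$ with $\|E\|<1$, a Gaussian integral gives
$$1+\chi^2\big(\mathcal N(b,I+E)\,\|\,\gamma\big)=\det(I-E^2)^{-1/2}\exp\big(b^\top(I-E)^{-1}b\big).$$
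Applying this directly, and again in coordinates that standardize $G$, yields
$$\chi^2(G\|\gamma)\le CD^2,\qquad\chi^2(\gamma\|G)\le CD^2 .$$
Hence $1+\chi^2(Q_w\|G)\le(1+2\kappa_0)^2(1+CD^2)\le1+1/256$ for small $\kappa_0$. By Lemma 11, each of $Y,Y',B_j,B_j'$ is within total variation $1/k$ of $G$.

**The bias remains visible under $G$.** Let $g=dG/d\gamma-1$, so that $\|g\|_2\le CD$. By Hölder's inequality and (2),
$$\begin{aligned}\operatorname{Cov}_G(u,q)&=\mathbb E_\gamma[uq]+\mathbb E_\gamma[uqg]-\mathbb E_\gamma[ug]\,\mathbb E_\gamma[qg]\\&\ge D^2-\|u\|_4\|q\|_4\|g\|_2-\|u\|_2\|q\|_2\|g\|_2^2\\&\ge(1-C\kappa_0^{1/4})D^2\ \ge\ D^2/2 .\end{aligned}$$
Also $\operatorname{Var}_Gq\le D^2+\|q\|_4^2\|g\|_2\le2D^2$.

Write $w=\sum_jw_j$ for the Hermite expansion of $w$ *relative to $G$*. Since $q$ has degree at most $2$ and $\mathbb E_\gamma w\ge0.9$, Cauchy–Schwarz gives
$$\|w_1+w_2\|_{L^2(G)}\ge D/4.\tag{7}$$

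**What the statistic measures.** For independent $B,B'\sim G$, let
$$h(y)=\mathbb E\,w(ry+\beta_+B+\beta_-B').$$
By the choice of $\beta_\pm$, this is the noise operator of $G$ applied to $w$. Thus
$$h=w_0+p+h_{>7},\qquad p=\sum_{j=1}^7r^jw_j,\qquad\|h_{>7}\|_{L^2(G)}\le r^8=t.$$

There are three sources of error.

- For each fixed $y$, the estimate $\hat h(y)$ has bias at most $2/k$ and variance at most $1/(4N)$. So $|\hat h(y)-h(y)|\le t$ with probability $0.99$.
- Replacing $Y,Y'$ by exact independent samples from $G$ changes probabilities by at most $2/k\le0.02$.
- For such samples, each of $|h_{>7}(Y)|$ and $|h_{>7}(Y')|$ is at most $10t$ with probability $0.99$.

Up to total failure probability $0.06$, the statistic $\hat h(Y)-\hat h(Y')$ is therefore within $22t$ of $p(Y)-p(Y')$, where $Y,Y'\sim G$ are independent.

**Completeness.** If the moments match up to degree $7$, then $G=\gamma$ and $p=0$. The test accepts with probability at least $0.94$.

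**Soundness.** Here $D\ge\|m\|\ge\delta$, so (7) gives $\|p\|_{L^2(G)}\ge r^2\delta/4$. The polynomial $p(Y)-p(Y')$ has degree at most $7$ and at least this norm. By (2),
$$\Pr\big[|p(Y)-p(Y')|\le44t\big]\le C(r^6/\delta)^{1/7}\le0.04$$
when the constant in $r$ is small. The test rejects with probability at least $0.9$. ∎

## C Omitted Proofs from Section 5

### Proof of Lemma 9

The random map $x\mapsto\sqrt{1-\lambda}\,x+\sqrt\lambda\,z$, with $z\sim\gamma$, preserves $\gamma$. It sends $\mathcal N(0,\frac d{d-k}\Pi_{U^\perp})$ to $\mathcal N(0,\Sigma_U)$. By data processing, it suffices to treat $\lambda=0$.

Both $n$-sample laws are invariant under applying one orthogonal matrix to all samples. Their distance therefore equals the distance between the laws of the Gram matrix $W=(\langle x_i,x_j\rangle/d)_{i,j}$. These are Wishart laws with $\nu$ degrees of freedom and scale $I_n/\nu$, for $\nu=d-k$ and $\nu=d$.

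For real $\nu>n-1$, these Wishart laws form an exponential family with natural parameter $\nu$ and sufficient statistic $\frac12(\log\det W-\operatorname{tr}W)$. Up to an additive constant, its log-normalizer is
$$F(\nu)=\sum_{i=0}^{n-1}\log\Gamma\Big(\frac{\nu-i}2\Big)-\frac{n\nu}2\log\frac\nu2 .$$
For $x>1$ we have $(\log\Gamma)''(x)=\sum_{j\ge0}(x+j)^{-2}\le1/(x-1)$. Taking $c\le1/8$, it follows that on $[d-k,d]$,
$$F''(\nu)\le\frac n{2(\nu-n-1)}-\frac n{2\nu}\le\frac{2n^2}{d^2}.$$
The Kullback–Leibler divergence between the two laws is a first-order Taylor remainder of $F$. It is thus at most $\frac{k^2}2\sup F''\le(nk/d)^2$. Pinsker's inequality completes the proof. ∎

### Proof of Lemma 10

Write $x=\mu+\Sigma^{1/2}z$ with $z\sim\gamma$. Then
$$\log\frac{dQ}{d\gamma}(x)=\mathrm{KL}(Q\|\gamma)+p(z),$$
where
$$p(z)=\tfrac12\big(z^\top(\Sigma-I)z-\operatorname{tr}(\Sigma-I)\big)+\langle\Sigma^{1/2}\mu,z\rangle .$$

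For $t\ge1/2$ we have $\psi(t)\le2(t-1)^2$. For $\lambda\le t<1/2$ we have $\psi(t)\le\log(1/\lambda)\le4(t-1)^2\log(1/\lambda)$. If $t_i$ are the eigenvalues of $\Sigma$, then (4) and the hypothesis on $L$ give
$$\mathrm{KL}(Q\|\gamma)=\tfrac12\Big(\|\mu\|^2+\sum_i\psi(t_i)\Big)\le C\tau^2\log(1/\lambda)\le L/4 .$$

Also by (4), $\|p\|_2^2=\frac12\|\Sigma-I\|_F^2+\mu^\top\Sigma\mu\le17\tau^2$. Split $S\triangle\hat S$ according to whether $dQ/d\gamma\le e^{L/2}$. The tail bound for quadratic polynomials, together with $\tau\ge1/2$, yields
$$Q(S\triangle\hat S)\le e^{L/2}\eta+\Pr[p>L/4]\le Ce^{-cL/\tau}.\qquad∎$$
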